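# Safe Average Consensus of First-Order Agents with Unknown Dynamics from Relative Measurements: Solvability and Optimal Noise Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based controllers for average consensus rely on absolute state measurements, since relative measurements appear blind to a common drift. This paper shows that the nonlinearity of the unknown dynamics reveals that drift. We consider $N\ge2$ identical, fully actuated first-order agents in $\mathbb R^n$ that communicate over a connected graph and measure only relative states. Their time-invariant dynamics $f$ is an unknown member of a known compact class of $C^1$ functions, and disturbances and sensor errors are bounded by $\nu$. If an unknown constant bias is allowed, safe average consensus with an error that vanishes with $\nu$ is possible if and only if every member of the class satisfies two conditions: its Jacobians have no common eigenpair on the safe set, and none with nonnegative real part near the initial average. Under the first condition, both $f$ and the displacements from the initial average can be learned with error $O(\nu)$. If the class is compact in $C^k$ and the second condition is first decided by derivatives of order $k$, the optimal consensus error has exact order $\nu^{1/k}$. For smooth stationary Gaussian process priors with a spectral density, the order is $\sqrt\nu$ at every confidence level in $(1/2,1)$. The constants are not explicit, and computational efficiency is not claimed.

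## I. Introduction

Average consensus asks the members of a multi-agent system (MAS) to meet at the mean of their initial states. The classical protocol [1] needs only differences between neighboring states, which suits vehicles without a positioning system. It works because the mean is conserved. Unknown dynamics, such as a water current, destroys this conservation, and the agents may agree with each other while leaving the safe region together.

Online learning with Gaussian processes (GPs) has been developed to compensate for such dynamics, for single systems [2], [3] and for MASs [4]. The starting point of this paper is the work of Dai, Yang, Xu, Liu, Hattab and Hirche [5]. They observe that an arbitrarily small constant prediction error makes the classical protocol drift without bound, and they obtain safe average consensus by letting each agent track an auxiliary state. However, their feedback, like the training data in all these works, uses the absolute state of the agent. The main sensing advantage of consensus is thereby given up.

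Linear theory suggests that this is unavoidable. Barkai, Mirkin and Zelazo [6] prove that diffusive controllers cannot internally stabilize linear agents with common unstable dynamics. Further limitations of relative feedback are given in [7], [8]. Agents without knowledge of their own state can be synchronized [9], but synchronization does not tell them where they started.

Navigation research points the other way. Velocity can be estimated from the spatial variation of a magnetic field [10], and a robot can map a steady flow while localizing itself in it [11]. The idea of using a field as a landmark comes from this literature, which relies on inertial and field sensors. In consensus there is a further difficulty: agents at the same point experience the same field, so the target configuration is unobservable. For known models, unobservable targets can be handled by alternating between observation and control, following Coron [12]. To our knowledge, no earlier result determines when average consensus under unknown dynamics is possible from relative measurements, or how accurate it can be.

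This paper answers both questions for identical, fully actuated first-order agents with time-invariant dynamics from a known compact class and small bounded noise. Theorem 1 shows that two neighboring agents can safely learn the dynamics and their own displacement to the noise level, provided that the Jacobians have no common eigenpair. Theorem 2 gives a necessary and sufficient condition for safe average consensus with an unknown bias. For scalar analytic dynamics it says that no member of the class is affine. Theorem 3 determines the optimal noise exponent under a finite-order condition, and Corollary 1 evaluates it for smooth GP priors. The controllers are distributed and have bounded inputs, whereas the lower bounds hold even for centralized controllers with unbounded inputs. The standard tools used are the Hautus test [13], set-membership identification [14] and moving-horizon estimation [15].

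## II. Problem Setting and Preliminaries

Consider $N\ge2$ agents

$$\dot x_i=f(x_i)+u_i+d_i,\qquad x_i,u_i,d_i\in\mathbb R^n,\tag{1}$$

with inputs $u_i$, disturbances $d_i$ and an unknown function $f$. This is the model of [5] in any dimension, with unit input gain and with the known drift absorbed into $f$.

For the analysis, the origin is placed at the initial average $\bar x^*=N^{-1}\sum_i x_i(0)$. No sensor refers to this point. We write $|\cdot|$ for the Euclidean norm, $\mathbb B_r$ for the closed ball of radius $r$ about $0$, and $Df$ for the Jacobian.

**Assumption 1.** The safe set $\mathbb X$ and the initial set $\mathbb X_0$ are known compact convex sets with $0\in\mathbb X_0\subset\operatorname{int}\mathbb X$. The function $f$ belongs to a known compact set $\mathcal F\subset C^1(\mathbb X,\mathbb R^n)$.

No parametrization is required. For example, $\mathcal F$ may consist of all functions with given bounds on $f$, on $Df$ and on the Lipschitz constant of $Df$. Compactness gives constants $M$ and $L\ge1$ with $|f|\le M$ and $\|Df\|\le L$, and a common modulus of continuity $\omega$ for the Jacobians.

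**Assumption 2.** The agents share a clock and the directions of the coordinate axes. They exchange messages without error or delay over a connected undirected graph. The only measurements are

$$y_{ij}=x_i-x_j+w_{ij}$$

for the edges $(i,j)$. The signals $d_i,w_{ij}$ are measurable and bounded in norm at all times by a known $\nu\le1$.

In contrast to [5], neither $x_i$ nor $\dot x_i$ is measured. Only sensing is restricted, so the inputs need not sum to zero.

A *controller* is a deterministic causal map from measurements to inputs such that closed-loop solutions exist and are unique until an agent reaches $\partial\mathbb X$. A *run* is a closed-loop solution for some $f\in\mathcal F$, some initial states in $\mathbb X_0$ with mean $0$, and some admissible $d_i,w_{ij}$.

**Definition 1.** A controller achieves *safe $\epsilon$-average consensus* on $\mathcal F$ if every run satisfies $x_i(t)\in\operatorname{int}\mathbb X$ for all $i,t$, and

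$$\limsup_{t\to\infty}\max_i|x_i(t)-\bar x^*|\le\epsilon .$$

The infimum of such $\epsilon$ over all controllers is denoted by $\epsilon^*(\mathcal F,\nu)\in[0,\infty]$.

All controllers constructed below have the following distributed form, with $\nu>0$. Fix a spanning tree. Call one leaf the *probe*, with index 2, and its tree neighbor the *anchor*, with index 1. Root the tree at the anchor, let $\pi(i)$ be the parent of $i$, and put $y_i=y_{i\pi(i)}$. Each agent $i\ne1$ applies

$$u_i=u_{\pi(i)}+\dot\zeta_i-(4M+5)\operatorname{sat}\Big(\frac{y_i-\zeta_i}{\nu}\Big),\tag{2}$$

where $\operatorname{sat}(z)=z/\max\{1,|z|\}$ and $\zeta_i$ is a Lipschitz reference offset with $\zeta_i(0)=y_i(0)$.

If $\zeta_2\equiv z$ on a window $I=[t,t+\theta]$, the probe computes the *reading at $z$*,

$$Q=\frac1\theta\Big(y_2(t+\theta)-y_2(t)-\int_I(u_2-u_1)\Big),$$

and sends it to the anchor. Write $\Delta_zf(x)=f(x+z)-f(x)$.

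**Lemma 1.** As long as all agents lie in $\mathbb X$, we have $|x_i-x_{\pi(i)}-\zeta_i|\le3\nu$. If also $x_1+z\in\mathbb X$ on $I$, then

$$\Big|Q-\frac1\theta\int_I\Delta_zf(x_1)\Big|\le\Big(\frac2\theta+3L+2\Big)\nu.\tag{3}$$

*Proof.* Put $e=x_i-x_{\pi(i)}-\zeta_i$ and $w=w_{i\pi(i)}$, so that $|e(0)|\le\nu$. If $|e|\ge3\nu$, then

$$e^\top\operatorname{sat}\Big(\frac{e+w}\nu\Big)\ge|e|\,\frac{|e|-\nu}{|e|+\nu}\ge\frac{|e|}2 .$$

In that case $\frac d{dt}|e|\le2M+2-(4M+5)/2<0$, which proves the first claim. For (3), integrate the equation for $x_2-x_1$ over $I$ and use $|f(x_2)-f(x_1+z)|\le3L\nu$. ∎

In a *cycle* of length $T$ through $m$ points, $\zeta_2$ starts and ends at $0$, moves along straight segments, and rests at each point for one reading. Each of the $2m+1$ moves and rests takes time $\theta=T/(2m+1)$.

At time $0$, summation along the tree also gives the anchor

$$\xi=-\frac1N\sum_{i\ne1}N_i\,y_i(0),\qquad|\xi-x_1(0)|\le N\nu,\tag{4}$$

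where $N_i$ is the size of the subtree rooted at $i$. The anchor's *data* are $\xi$ and the readings, and $u_1$ will depend only on these data. A *hypothesis* is a run of the same controller, up to the current time, that produces the same data. The true run is always a hypothesis. All selections are made by a fixed rule.

## III. Distributed Online Learning with Relative Measurements

### A. Hidden Modes

**Definition 2.** A pair $(\lambda,v)\in\mathbb C\times(\mathbb C^n\setminus\{0\})$ is a *hidden mode* of $f$ on a set $S$ if

$$Df(x)v=\lambda v\qquad\text{for all }x\in S.$$

We use the following conditions on $f$.

- **(H1)** There is no hidden mode on $\mathbb X$.
- **(H2)** There is no hidden mode with $\operatorname{Re}\lambda\ge0$ on any ball $\mathbb B_r\subset\mathbb X$, $r>0$.
- **(H2$_k$)** There is no pair with $\operatorname{Re}\lambda\ge0$ and $v\neq0$ such that $Df(x)v=\lambda v+o(|x|^{k-1})$ as $x\to0$.

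Condition (H2$_k$) implies (H2), and (H2$_1$) says that $Df(0)$ is Hurwitz. For $n=1$, (H1) says that $f$ is not affine.

For a finite set $Z\subset\operatorname{int}\mathbb X$, define $A_f=Df(0)$ and the stacked quantities

$$H_{f,Z}(x)=\big(\Delta_zf(x)\big)_{z\in Z},\qquad C_{f,Z}=DH_{f,Z}(0)=\big(Df(z)-A_f\big)_{z\in Z}.$$

For an open set $S\subset\mathbb X$ containing $0$, the subspace $\bigcap_{z\in S}\ker(Df(z)-A_f)$ equals $\ker C_{f,Z}$ for some finite $Z\subset S$. The hidden modes on $S$ are then exactly the eigenpairs of $A_f$ with $C_{f,Z}v=0$. By the Hautus test [13], a pair $(A,C)$ is observable if and only if no eigenvector of $A$ lies in $\ker C$. It is detectable if and only if this holds for the eigenvalues with $\operatorname{Re}\lambda\ge0$.

Both properties are open in $f$ and persist when $Z$ is enlarged. A finite cover of $\mathcal F$ therefore gives the following.

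**Property 1.** If (H1) holds on $\mathcal F$, there is one finite set $Z_0\subset\operatorname{int}\mathbb X$ such that $(A_f,C_{f,Z_0})$ is observable for all $f\in\mathcal F$. If (H2) holds on $\mathcal F$, every ball about $0$ contains a finite set $Z$ such that $(A_f,C_{f,Z})$ is detectable for all $f\in\mathcal F$.

We also need two standard linear estimates in uniform form. Suprema involving derivatives are essential suprema.

**Lemma 2.** For a compact set of detectable pairs $(A,C)$ there are $\Lambda,\alpha>0$ such that each pair has a gain $G$ with $\|G\|\le\Lambda$ and $\|\exp((A-GC)t)\|\le\Lambda\exp(-\alpha t)$. Moreover, every Lipschitz curve $e$ satisfies

$$|e(t)|\le\Lambda\exp(-\alpha t)|e(0)|+\Lambda\sup_{[0,t]}\big(|\dot e-Ae|+|Ce|\big).\tag{5}$$

If all the pairs are observable, $\Lambda$ can be chosen so that also

$$\sup_{[0,1]}|e|\le\Lambda\sup_{[0,1]}\big(|\dot e-Ae|+|Ce|\big).\tag{6}$$

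*Proof.* A strict Lyapunov inequality for $A-GC$ persists near $(A,C)$, so finitely many gains suffice. Variation of constants in $\dot e=(A-GC)e+GCe+(\dot e-Ae)$ gives (5). For (6), compare $e$ with $\exp(At)e(0)$. The quantity $\sup_{[0,1]}|C\exp(At)v|$ has a positive minimum over the pairs and the unit vectors $v$. ∎

Assume now that (H1) holds on $\mathcal F$, and let $\mathbb K_0\subset\operatorname{int}\mathbb X$ be any compact set. Fix $\rho\in(0,1]$ so small that

$$\mathbb K=\operatorname{conv}(\mathbb X_0\cup Z_0\cup\mathbb K_0)+\mathbb B_{2\rho}\quad\text{satisfies}\quad\mathbb K+\mathbb B_{4\rho}\subset\operatorname{int}\mathbb X .$$

Readings taken at one instant determine $f$ only up to an additive constant. The next lemma shows that their evolution determines this constant too.

**Lemma 3.** Let $f,\tilde f\in\mathcal F$ and $T_0>0$. Let $s,\tilde s:[0,T_0]\to\mathbb B_\rho$ solve $\dot s=f(s)$ and $\dot{\tilde s}=\tilde f(\tilde s)$ from $0$. If

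$$\Delta_zf(s(t))=\Delta_z\tilde f(\tilde s(t))\qquad\text{for all }z\in\mathbb K,\ t\in[0,T_0],\tag{7}$$

then $f=\tilde f$ on $\mathbb K$.

*Proof.* At $t=0$, (7) gives $\tilde f=f+b$ on $\mathbb K$ for a constant $b$. Put $A=A_f$ and $V=\bigcap_{z\in\mathbb K}\ker(Df(z)-A)$. By convexity,

$$f(x+v)-f(x)=Av\qquad\text{if }v\in V\text{ and }x,x+v\in\mathbb K.\tag{8}$$

Choose a finite $Z\subset\operatorname{int}\mathbb K$ with $\ker C_{f,Z}=V$, and put $H=H_{f,Z}$. Decompose $e=\tilde s-s$ as $e'+e''$ with $e'\in V$ and $e''\perp V$. For small $t$, (7) and (8) give

$$0=H(s+e)-H(s)=H(s+e'')-H(s)=C_{f,Z}e''+o(1)|e''|,$$

where $o(1)\to0$ as $t\to0$. Since $C_{f,Z}$ is injective on $V^\perp$, it follows that $e(t)\in V$ for all small $t$.

Then (8) yields $\dot e=Ae+b$ with $e(0)=0$. Differentiating repeatedly at $0$ shows that $A^jb\in V\subset\ker C_{f,Z_0}$ for all $j\ge0$. Observability gives $b=0$. ∎

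### B. Learning the Dynamics and the Common Drift

**Theorem 1.** Let Assumptions 1 and 2 hold, let every $f\in\mathcal F$ satisfy (H1), and let $\mathbb K_0\subset\operatorname{int}\mathbb X$ be compact. There are $\Gamma,\nu_0>0$ with the following property. For $0<\nu\le\nu_0$, a distributed controller with $|u_i|\le\Gamma$ keeps all agents in $\operatorname{int}\mathbb X$ up to a finite time, at which it delivers a model $\hat f\in\mathcal F$ with

$$\sup_{\mathbb K_0}|f-\hat f|\le\Gamma\nu,\qquad\max_i|x_i-\bar x^*|\le\Gamma\nu .$$

The proof has three stages. A short experiment gives a coarse model (Lemma 4). This model suffices to hold the anchor within $O(\nu)$ of an unknown point (Lemma 5). The probe then maps $f$ relative to that point, and the map is used to trace the anchor back to its initial state.

Below, $c$ denotes constants that depend only on $\mathcal F$, $N$ and the fixed sets. Constants $c'$ may also depend on the design parameters $T,r$. Neither depends on $\nu$ or on the run. Estimates are made up to the first time at which an agent reaches $\partial\mathbb X$. For small $\nu$ they keep every agent in $\mathbb K+\mathbb B_{2\rho}$, so there is no such time.

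**Lemma 4.** For every $\gamma\in(0,\rho/2]$ there is a time $t_1$ such that, for all small $\nu$, a controller of the form (2) achieves the following. On $[0,t_1]$ all agents are safe, the inputs are bounded independently of $\nu$, and $x_1\in\mathbb X_0+\mathbb B_\rho$. At $t_1$ all offsets $\zeta_i$ are zero, $|x_1(t_1)|\le\gamma$, and the anchor has a model $\tilde f\in\mathcal F$ with $\|f-\tilde f\|_{C^1(\mathbb K)}\le\gamma$.

*Proof.* For an integer $m$, consider the following experiment. On $[0,1/m]$, apply $u_1=-m\xi$ and move all offsets linearly to zero. By (4) and Lemma 1,

$$|x_i(t)-(1-mt)x_i(0)|\le c(1/m+\nu).$$

From then on, $\zeta_i=0$ for $i\ge3$. Next apply $u_1=0$ for the time $T_0=\rho/(4M+4)$, during which the probe performs $m$ equal cycles through a finite $1/m$-net of $\mathbb K$. Let $\theta_m\le1$ be the window length, and require $\nu\le\theta_m/m$. For large $m$ the experiment is safe, and $|x_1|\le\rho/2$ during the cycles.

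We claim that, for all large $m$, any two runs with the same readings satisfy

$$\|f-\tilde f\|_{C^1(\mathbb K)}+|x_1-\tilde x_1|\le\gamma/2\tag{9}$$

at the end of the experiment. Otherwise, take violating pairs along a sequence $m\to\infty$. By compactness we may assume that their dynamics converge in $C^1$ to some $f,\tilde f\in\mathcal F$. By Grönwall's inequality, the anchor trajectories during the cycles converge uniformly to the curves $s,\tilde s$ of Lemma 3.

The errors in (3) tend to zero, and every $(t,z)\in[0,T_0]\times\mathbb K$ is a limit of reading times and offsets. Hence (7) holds. Lemma 3 gives $f=\tilde f$ on $\mathbb K$, and thus $s=\tilde s$. This contradicts the violation of (9).

Fix a large $m$ with $(M+1)/m\le\gamma/2$. The anchor selects a hypothesis, with dynamics $\tilde f$ and final anchor state $z$, and applies $u_1=-mz$ for a further time $1/m$. The assertions follow from (9). ∎

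For the second stage, let $Z\subset\mathbb K$ be a finite set such that $(A_f,C_{f,Z})$ is detectable for all $f\in\mathcal F$. Put $A=A_{\tilde f}$ and $C=C_{\tilde f,Z}$, and take $G$ from Lemma 2. From $t_1$ on, the probe performs cycles of length $T\le1$ through $Z$ and one *free point* of $\mathbb K$, which may change from cycle to cycle. Let $Y$ be the vector of readings at $Z$ from the last completed cycle. The anchor applies

$$u_1=-\tilde f(0)-(A+I)q,\qquad\dot q=-q+G\big(Y-H_{\tilde f,Z}(0)-Cq\big),\tag{10}$$

where the auxiliary state $q$ is held at zero during the first cycle.

**Lemma 5.** There is $\beta>0$ such that, for all sufficiently small $T,r>0$, some $\gamma\in(0,\rho/2]$ has the following property. If $\|f-\tilde f\|_{C^1(\mathbb K)}$, $|x_1(t_1)|$ and $\nu$ are at most $\gamma$, then $|x_1|,|q|\le r$ for all $t\ge t_1$. Moreover, there is $p\in\mathbb B_r$ with

$$|x_1(t)-p|+|u_1(t)+f(p)|\le c'\big(\exp(-\beta(t-t_1))+\nu\big).\tag{11}$$

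*Proof.* Shift time so that $t_1=0$, and put $H=H_{f,Z}$ and $\chi=(x_1,q)$. For $t\ge T$,

$$\dot\chi=\mathcal A\chi+\mathcal N(x_1)+\begin{bmatrix}d_1\\G(Y-H(x_1))\end{bmatrix},$$

where

$$\mathcal A=\begin{bmatrix}A&-A-I\\GC&-I-GC\end{bmatrix},\qquad\mathcal N(x)=\begin{bmatrix}f(x)-\tilde f(0)-Ax\\G\big(H(x)-H_{\tilde f,Z}(0)-Cx\big)\end{bmatrix}.$$

In the coordinates $(x_1-q,q)$, the matrix $\mathcal A$ is block triangular with diagonal blocks $A-GC$ and $-I$. Hence $\|\exp(\mathcal At)\|\le\Lambda_1\exp(-2\beta t)$ for constants $\Lambda_1,\beta>0$ that are uniform on $\mathcal F$.

We have $|\mathcal N(0)|\le c\gamma$, and $\mathcal N$ has a Lipschitz constant $\ell\le c(\gamma+\omega(r))$ on $\mathbb B_r$. Take $r\le\rho$ and $\gamma$ so small that $\Lambda_1\ell/\beta\le1/4$. Since $\|\mathcal A^{-1}\|\le\Lambda_1/(2\beta)$, the map $(x,q)\mapsto-\mathcal A^{-1}\mathcal N(x)$ is a contraction of the ball of radius $r$ into itself when $\gamma/r$ is small. Its fixed point $\chi^*=(p,q^*)$ satisfies $|\chi^*|\le c\gamma$. The first block row of $\mathcal A\chi^*+\mathcal N(p)=0$ gives

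$$u_1+f(p)=-(A+I)(q-q^*).\tag{12}$$

Put $e=\chi-\chi^*$ and argue up to the first time at which $|\chi|=r$. By (12), $|\dot x_1|\le c|e|+\nu$, including during the first cycle. In particular $|e|\le c\gamma$ on $[0,T]$. For $t\ge T$, the readings in $Y(t)$ are at most $2T$ old, so (3) gives

$$|Y(t)-H(x_1(t))|\le cT\sup_{[\max\{0,t-2T\},\,t]}|e|+c'\nu .$$

Let $\varphi(t)=\gamma\exp(-\beta t)+\nu$ and $S(t)=\sup_{[0,t]}|e|/\varphi$. For $\tau\le t$ we have $\varphi(\tau)\le\exp(\beta(t-\tau))\varphi(t)$. Variation of constants from time $T$ therefore yields

$$S\le c'+\frac{\Lambda_1}\beta(\ell+cT)\,S .$$

For small $T$, the coefficient of $S$ on the right is at most $1/2$. Thus $|e|\le c'\varphi$, with $c'$ independent of $\gamma$. It follows that $|\chi|\le c\gamma+2c'\gamma<r$ for small $\gamma$, so the estimates hold for all time. Together with (12), they give (11). ∎

The last ingredient is a *transfer from $z$* using a model $\hat f$. For one time unit, the anchor applies $u_1=\dot\sigma-\hat f(\sigma)$ with $\sigma(t)=(1-t)z$, while all offsets are zero. If $|f-\hat f|+\nu\le\mu$ along $\sigma$, Grönwall's inequality gives

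$$|x_1(t)-\sigma(t)|\le\exp(L)\big(|x_1(0)-z|+\mu\big),\qquad0\le t\le1,\tag{13}$$

where time is counted from the start of the transfer.

*Proof of Theorem 1.* Apply Lemmas 4 and 5 with $Z=Z_0$. The parameters $r,T$ are fixed in Step 2, independently of $\nu$ and with $1/T$ an integer. Wait until $t\ge t_1+1$ and $\exp(-\beta(t-t_1))\le\nu$. Then let the free point run through a finite $\nu$-net of $\mathbb K$, finishing at time $t_2$.

At $t_2$ the anchor selects a hypothesis, with dynamics $\hat f$ and anchor trajectory $\hat x_1$. This run has the same $\tilde f$ and the same $u_1$ as the true run. Lemma 5 applies to both runs, with points $p$ and $\hat p$. The point $\hat p$ is determined by $\hat f$ and $\tilde f$, so the anchor knows it.

*Step 1: the map.* By (3) and (11), the reading at a net point $z$ satisfies $|Q-u_1(t_2)-f(p+z)|\le c'\nu$. The same holds for $\hat f(\hat p+z)$. Hence

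$$|f(p+z)-\hat f(\hat p+z)|\le c'\nu\qquad\text{for all }z\in\mathbb K.\tag{14}$$

Put $s=x_1-p$, $\hat s=\hat x_1-\hat p$ and $e=s-\hat s$. Both $s$ and $\hat s$ stay in $\mathbb X_0+\mathbb B_{2\rho}\subset\mathbb K$. Since the inputs agree, (14) gives

$$|\dot e-f(p+s)+f(p+\hat s)|\le c'\nu\qquad\text{on }[0,t_2].\tag{15}$$

*Step 2: the state at $t_1$.* Integrating (15) backward from $t_2$ would lose a factor that grows as $\nu\to0$. We use the early readings instead. Let $J=[t_1,t_1+1]$ and $E=\sup_J|e|$. On $J$, the points $p+s$ and $p+\hat s$ lie in $\mathbb B_{3r}$, so

$$|\dot e-A_fe|\le\omega(3r)E+c'\nu,\qquad|\dot e|\le LE+c'\nu .$$

The readings at $z\in Z_0$ agree in the two runs, and $\hat s+z\in\mathbb K$ on $J$. By (3) and (14), the mean of $(Df(z)-A_f)e$ over each window for $z$ in $J$ has norm at most $2\omega(3r)E+c'\nu$. Every time in $J$ belongs to a cycle containing such a window. Therefore

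$$\sup_J|C_{f,Z_0}e|\le c\big(\omega(3r)+T\big)E+c'\nu .$$

Now (6) gives $E\le c(\omega(3r)+T)E+c'\nu$. Fix $r,T$ so that the coefficient of $E$ on the right is at most $1/2$. Then $|e(t_1)|\le c'\nu$.

*Step 3: the initial average.* The time $t_1$ does not depend on $\nu$. Grönwall's inequality, applied to (15) backward from $t_1$, gives $|e(0)|\le c'\nu$. By (4), $|x_1(0)-\hat x_1(0)|\le2N\nu$. Consequently,

$$|p-\hat p|\le c'\nu .$$

With (14), this gives $|f-\hat f|\le c'\nu$ on $p+\mathbb K$, which contains $\mathbb K_0\cup\mathbb B_\rho$. It also gives $|x_1(t_2)-\hat p|\le c'\nu$. After a transfer from $\hat p$, (13) and Lemma 1 place every agent within $c'\nu$ of $0$. Finally, $u_1$ and all $\dot\zeta_i$ are bounded independently of $\nu$, and hence so are the inputs (2). ∎

**Remark 1.** Once the transient in (11) has decayed, the pairs $(z,Q-u_1)$ are noisy samples of $f(p+\cdot)$. Relative sensing thus produces, with bounded noise, the kind of training data that is assumed in [5]. The scheme is time-triggered and uses $O(\nu^{-n})$ readings. We do not optimize this number or the cost of selecting a hypothesis.

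### C. Consensus Performance Analysis

The next two theorems state when safe average consensus is possible and how accurate it can be. Assumptions 1 and 2 hold in both.

**Theorem 2.**

1. Let every $f\in\mathcal F$ satisfy (H1) and (H2). For every $\epsilon>0$ and all sufficiently small $\nu$, a distributed controller with bounded inputs achieves safe $\epsilon$-average consensus on $\mathcal F$.
2. If $f$ violates (H1), there are arbitrarily small $b\in\mathbb R^n\setminus\{0\}$ with $\epsilon^*(\{f,f+b\},0)\ge|b|/(2L)$.
3. If $f$ violates (H2), then $\inf_{\nu>0}\epsilon^*(\{f\},\nu)>0$.

In particular, let $b_0>0$ and $\mathcal F^+=\{f+b:f\in\mathcal F,\ |b|\le b_0\}$. Then

$$\lim_{\nu\downarrow0}\epsilon^*(\mathcal F^+,\nu)=0\iff\text{every }f\in\mathcal F\text{ satisfies (H1) and (H2).}$$

**Theorem 3.** Let $\mathcal F\neq\emptyset$ be compact in $C^k(\mathbb X,\mathbb R^n)$, and let every $f\in\mathcal F$ satisfy (H1) and (H2$_k$). There is $\Gamma$ such that, for all small $\nu>0$, a distributed controller with $|u_i|\le\Gamma$ achieves safe $\Gamma\nu^{1/k}$-average consensus on $\mathcal F$.

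If $k\ge1$ is the least integer for which (H2$_k$) holds on $\mathcal F$, then $\Gamma$ can be chosen so that

$$\Gamma^{-1}\nu^{1/k}\le\epsilon^*(\mathcal F,\nu)\le\Gamma\nu^{1/k}$$

for all small $\nu>0$. The lower bound holds already for a single known member of $\mathcal F$.

Thus, under (H1), ignorance of the dynamics does not change the exponent. The lower bounds rest on Lemmas 7 and 8 in the Appendix. The upper bound in Theorem 3 needs the following estimate of what a probe at distance $a$ can detect.

**Lemma 6.** Let $\mathcal F$ be compact in $C^k$ and satisfy (H2$_k$). Let $Z\subset\mathbb B_1$ be a finite set on which no nonzero polynomial of degree less than $k$ vanishes identically. There are integers $T_h,1/T\ge1$ and constants $\eta,a_0\in(0,1]$ and $\Gamma_1$ with the following property.

Let $f\in\mathcal F$, $0<a\le a_0$ and $\mu\ge0$. Divide $[0,T_h]$ into cycles of length $T$ through $aZ$. Suppose that two Lipschitz curves $s,\tilde s:[0,T_h]\to\mathbb B_{\eta a}$ both satisfy

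$$|\dot s-f(s)+f(0)|\le\mu,\tag{16}$$

and that, for each $z\in Z$, the means of $\Delta_{az}f(s)$ and $\Delta_{az}f(\tilde s)$ over every window for $az$ differ by at most $\mu$. Then $e=s-\tilde s$ satisfies

$$|e(T_h)|\le\tfrac18\exp(-L)|e(0)|+\Gamma_1\mu a^{1-k}.\tag{17}$$

*Proof.* Put $A=A_f$, and let $P$ be the Taylor polynomial of degree $k-1$ of $Df-A$ at $0$. Then $P(0)=0$ and

$$\|Df(x)-A-P(x)\|\le\omega_k(a)\,a^{k-1}\qquad\text{on }\mathbb B_{2a},$$

where $\omega_k(a)\to0$ as $a\to0$, uniformly on $\mathcal F$. Stack the coefficient matrices of $P$ into a matrix $C$. By the Hautus test, (H2$_k$) says that $(A,C)$ is detectable. These pairs form a compact set, so (5) applies. Fix $T_h$ with $\Lambda\exp(-\alpha T_h)\le\exp(-L)/16$. In this proof $c$ may depend on $T_h$ and $k$, but not on $a,\eta,T,\mu$.

Define the seminorm $[v]=\max_{z\in Z}|P(az)v|$. All norms on polynomials of degree less than $k$ are equivalent. Applied to $z\mapsto P(az)v$, this gives

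$$a^{k-1}|Cv|\le c[v],\qquad|P(az+x)v-P(az)v|\le c\eta[v]\tag{18}$$

for $|z|\le1$ and $|x|\le\eta a$. With suprema over $[0,T_h]$, put

$$E=\sup|e|,\quad S=\sup[e],\quad R=\omega_k(a)a^{k-1}E+\mu,\quad U=\eta S+R .$$

Integrating $Df$ along the segment from $\tilde s+az$ to $s+az$ gives

$$\big|f(s+az)-f(\tilde s+az)-(A+P(az))e\big|\le cU,\qquad z\in Z\cup\{0\}.\tag{19}$$

The case $z=0$ and (16) imply $|\dot e-Ae|\le cU$, and hence $|e(t)-\exp(At)e(0)|\le cU$. The function $\psi_z(t)=P(az)\exp(At)e(0)$ therefore differs from $P(az)e(t)$ by at most $cU$. By (19) and the assumption on the means, its mean over every window for $az$ has norm at most $cU$.

By the Cayley–Hamilton theorem, each component of $\psi_z$ solves the scalar differential equation given by the characteristic polynomial of $A$. All such solutions satisfy $\sup|\dot\psi|\le c\sup|\psi|$. Indeed, both suprema are continuous, and the second is positive, on the compact set of matrices with $\|A\|\le L$ and unit initial data. Every cycle contains a window for $az$, so

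$$\sup|\psi_z|\le cT\sup|\psi_z|+cU .$$

Choosing $T$ small gives $S\le cU=c\eta S+cR$. Choosing $\eta$ small then gives $S,U\le cR$. By (18),

$$|\dot e-Ae|+|Ce|\le c\,\omega_k(a)E+c\mu a^{1-k}.$$

Grönwall's inequality gives $E\le c(|e(0)|+\mu)$. Inserting these bounds into (5) proves (17) for small $a_0$. ∎

*Proof of Theorem 2.* For part 1, assume $\epsilon\le\rho$. Take $Z\subset\mathbb B_{\epsilon/2}$ from Property 1. Apply Lemma 5 with $r\le\epsilon/4$ and free point $0$, after running Lemma 4 with the corresponding $\gamma$. For small $\nu$, Lemma 1 gives

$$|x_i(t)|\le\epsilon/4+\epsilon/2+3N\nu\le\epsilon\qquad\text{for all }t\ge t_1 .$$

A controller designed for a noise bound also works for smaller noise, which covers $\nu=0$.

Part 2 is Lemma 7. For part 3, apply Lemma 8 with a fixed $\epsilon$ so small that the mode is hidden on $\mathbb B_{8\epsilon}\subset\operatorname{int}\mathbb X$. The final equivalence follows because $\mathcal F^+$ is compact and (H1), (H2) depend only on $Df$. ∎

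*Proof of Theorem 3.* Apply Theorem 1 with $\mathbb K_0$ a ball about $0$. Take the constants of Lemma 6, which will be applied to the learned model $\hat f$. Choose $\mu$ to be a constant multiple of $\nu$, large enough for the following three statements to hold:

- $|f-\hat f|+\nu\le\mu$ on $\mathbb K_0$.
- $|x_1|\le\mu$ at the end of learning.
- In the cycles of Lemma 6, each reading is within $\mu/2$ of the mean of $\Delta_{az}\hat f(x_1)$, provided that $x_1,x_1+az\in\mathbb K_0$.

Put $c_1=2\exp(L)(\Gamma_1+1)$ and $c_2=(1+T_h)\exp(LT_h)$, and define

$$a=(c_1c_2\mu/\eta)^{1/k},\qquad b=c_1\mu a^{1-k}=\eta a/c_2 .$$

For small $\nu$ we have $a\le a_0$, $\mathbb B_{2a}\subset\mathbb K_0$ and $\mu\le b$.

The controller now works in rounds, each of which starts with $|x_1|\le b$. For a time $T_h$ it applies $u_1=-\hat f(0)$ and takes readings at $aZ$. It then selects a curve $\tilde s$ that starts in $\mathbb B_b$, satisfies (16) for $\hat f$, and matches the readings within $\mu/2$. The true trajectory is one such curve. By Grönwall's inequality, all such curves remain in $\mathbb B_{c_2b}=\mathbb B_{\eta a}$.

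The round ends with a transfer from $\tilde s(T_h)$. By (13) and (17), throughout this transfer,

$$|x_1-\sigma|\le b/4+\exp(L)(\Gamma_1+1)\mu a^{1-k}\le b .$$

Hence the next round also starts with $|x_1|\le b$. In every round all agents stay within $2a+3N\nu$ of $0$, and the inputs are bounded independently of $\nu$. This proves the upper bound.

For $k=1$, the lower bound is Lemma 8 with $\lambda=0$ and $\epsilon=\nu/(12L)$. For $k\ge2$, some $f\in\mathcal F$ violates (H2$_{k-1}$) with a pair $(\lambda,v)$, $|v|=1$. Since $Df$ is $C^{k-1}$, Taylor's theorem gives $|Df(x)v-\lambda v|\le c|x|^{k-1}$ near $0$. Lemma 8 then applies with $\epsilon$ a small constant multiple of $\nu^{1/k}$. ∎

**Remark 2.** With absolute measurements of accuracy $\nu$, the saturated feedback in (2) gives an error $O(\nu)$ for every $f$. The exponent $1/k$ is therefore the cost of relative sensing. The agents must stay apart to detect their drift, and this separation is itself a consensus error.

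Finally, consider a GP prior as in [5]. Let $\epsilon_\delta(\nu)$ be the infimum of all $\epsilon$ for which one controller achieves safe $\epsilon$-average consensus on a set of functions of prior probability at least $1-\delta$.

**Corollary 1.** Let the components of $f$ be independent, zero-mean, stationary GPs with $C^2$ sample paths and nonzero spectral densities, independent of the initial states. For each $\delta\in(0,1/2)$ there is $\Gamma$ such that, for all small $\nu>0$,

$$\Gamma^{-1}\sqrt\nu\le\epsilon_\delta(\nu)\le\Gamma\sqrt\nu .$$

*Proof.* By stationarity, placing the origin at $\bar x^*$ does not change the prior. Let $f_1$ be the first component and $\varrho$ its spectral density. For every real symmetric matrix $B\ne0$,

$$\operatorname{Var}\operatorname{tr}\big(B\nabla^2f_1(0)\big)=\int(z^\top Bz)^2\varrho(z)\,dz>0 .$$

The Hessian is thus a nondegenerate Gaussian symmetric matrix, and it is almost surely invertible. A relation $Df(x)v=\lambda v+o(|x|)$ forces $\nabla^2f_1(0)v=0$. Hence (H1) and (H2$_2$) hold on an open subset of $C^2(\mathbb X,\mathbb R^n)$ of probability one. Borel probability measures on separable Banach spaces are inner regular, so this subset contains a compact set of probability at least $1-\delta$. Theorem 3 gives the upper bound.

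The matrices $Df(0)$ and $-Df(0)$ have the same law and cannot both be Hurwitz. For large $\kappa$, there is therefore an event of probability greater than $\delta$ on which $Df$ is $\kappa$-Lipschitz on $\mathbb X$ and $Df(0)$ has an eigenvalue with nonnegative real part. For each $f$ in this event, Lemma 8 excludes $\epsilon=\sqrt{\nu/(96\kappa)}$. Every set of probability at least $1-\delta$ meets this event. ∎

The corollary covers, in particular, the squared exponential kernel used in [5].

## IV. Examples

The examples are evaluated analytically. In each case the class is $\{f+b:|b|\le b_0\}$ with $b_0>0$.

### A. Scalar Dynamics

For a non-affine analytic $f$, the order $k$ in Theorem 3 is $1$ if $f'(\bar x^*)<0$. Otherwise it is the least $k\ge2$ with $f^{(k)}(\bar x^*)\ne0$. For the function $f(x)=\sin(10x)+\frac12\exp(x/10)+5$ from [5], written in its original coordinate, this gives the following.

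| Initial average $\bar x^*$ | Derivatives at $\bar x^*$ | Order of the optimal error |
|---|---|---|
| $-0.285$, as in [5] | $f'\approx-9.5$ | $\nu$ |
| $0.1$ | $f'\approx5.5$, $f''\approx-84$ | $\nu^{1/2}$ |
| the inflection point nearest $0$ | $f'\approx10$, $f''=0$, $f'''\approx-1000$ | $\nu^{1/3}$ |

The drift example in [5] has a constant residual. Regarded as the unknown dynamics, this residual is affine, which is the one scalar case in which (H1) fails.

### B. Planar Dynamics

In the plane, nonlinearity alone is not enough. The shear flow $f(z_1,z_2)=(\sin z_2,0)$ has the hidden mode $\lambda=0$, $v=(1,0)$. No controller can detect a drift along the flow, and Theorem 2 excludes a vanishing error.

The pendulum field $f(z_1,z_2)=(\sin z_2,z_1)$ is also affine in $z_1$, but a displacement in $z_1$ changes $z_2$ and so becomes visible. This field has no hidden mode. At $\bar x^*=0$, (H2$_2$) fails and (H2$_3$) holds, so the optimal error has order $\nu^{1/3}$.

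## V. Conclusion

For identical, fully actuated first-order agents with time-invariant dynamics from a known compact class and an unknown bias, hidden modes are the only obstruction to safe average consensus from relative measurements as the noise tends to zero. Without a hidden mode on the safe set, one pair of neighbors can learn the dynamics and the common drift to the noise level. Holding the initial average is harder than finding it: under the finite-order condition of Theorem 3 the optimal error has order $\nu^{1/k}$, and for the GP priors of Corollary 1 it has order $\sqrt\nu$. The least number of readings, efficient model selection and agents of higher order are not addressed here.

## Appendix

Both lower bounds use the same observation. Adding a common curve $e(t)$ to all states leaves the measurements unchanged, and hence also the inputs.

**Lemma 7.** Let $(\lambda,v)$ be a hidden mode of $f$ on $\mathbb X$, scaled so that $\operatorname{Re}v\ne0$. For every real multiple $b$ of $\operatorname{Re}v$,

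$$\epsilon^*(\{f,f+b\},0)\ge|b|/(2L).$$

*Proof.* The real span $W$ of $\operatorname{Re}v$ and $\operatorname{Im}v$ is invariant under $A=A_f$, and $Df(x)=A$ on $W$ for all $x\in\mathbb X$. Let $\dot e=Ae+b$ with $e(0)=0$. Then $e(t)\in W$, and $f(x+e)=f(x)+Ae$ whenever $x,x+e\in\mathbb X$.

Suppose that a controller achieves safe $\epsilon$-average consensus on $\{f,f+b\}$. If $(x_i)$ is a noise-free run for $f$, then $(x_i+e)$ is a noise-free run for $f+b$ until it reaches $\partial\mathbb X$. By safety, it never does. Hence $\limsup|e(t)|\le2\epsilon$. Letting $t\to\infty$ in

$$\frac{e(t)}t=\frac At\int_0^te(\tau)\,d\tau+b$$

gives $|b|\le2L\epsilon$. ∎

**Lemma 8.** Let $\nu,\epsilon>0$ and $\mathbb B_{8\epsilon}\subset\operatorname{int}\mathbb X$. Suppose that a unit vector $v\in\mathbb C^n$ and a number $\lambda$ with $\operatorname{Re}\lambda\ge0$ satisfy

$$|Df(x)v-\lambda v|\le\frac\nu{12\epsilon}\qquad\text{on }\mathbb B_{8\epsilon}.$$

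Then no controller achieves safe $\epsilon$-average consensus on $\{f\}$.

*Proof.* Multiplying $v$ by $\mathrm i$ if necessary, assume $|\operatorname{Re}v|\ge1/\sqrt2$. Let $\dot g=(\operatorname{Re}\lambda)g+\nu/2$ with $g(0)=0$, and let $\tau$ be the time at which $g=6\epsilon$. On $[0,\tau]$, define

$$\phi(t)=g(t)\exp\big(\mathrm i(t-\tau)\operatorname{Im}\lambda\big),\qquad e(t)=\operatorname{Re}(\phi(t)v).$$

Then $|\dot\phi-\lambda\phi|=\nu/2$, $|e|\le|\phi|\le6\epsilon$, $e(0)=0$ and $|e(\tau)|>4\epsilon$. For $x\in\mathbb B_{2\epsilon}$,

$$\dot e-f(x+e)+f(x)=\operatorname{Re}\Big[(\dot\phi-\lambda\phi)v+\phi\int_0^1\big(\lambda v-Df(x+\varsigma e)v\big)\,d\varsigma\Big].\tag{20}$$

The right-hand side has norm at most $\nu$.

Suppose that a controller achieves safe $\epsilon$-average consensus. Set $w_{ij}=0$ and $t_0=0$, and assume that admissible disturbances have been chosen on $[0,t_m)$. Continue them by zero. The resulting run $(x_i)$ lies in $\mathbb B_{2\epsilon}$ from some time $t'\ge t_m+1$ on.

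Put $t_{m+1}=t'+\tau$, and on $[t',t_{m+1}]$ replace each $x_i(t)$ by $x_i(t)+e(t-t')$. The measurements and inputs are unchanged. By (20), the modified trajectory is the run generated by admissible disturbances on $[0,t_{m+1})$, which extend those already chosen. At $t_{m+1}$, every agent is farther than $2\epsilon$ from $0$.

By induction, one admissible disturbance produces such an excursion at times $t_m\to\infty$. This contradicts Definition 1. ∎
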